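# Approachability of Convex Sets in Stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer (2002) asked for an approachability theorem that extends the ergodic theorem. We give one for closed convex targets and finite action sets. The payoffs are integrable and are driven by an arbitrary invertible measure preserving system. Player 1 receives signals that do not depend on his own actions. Player 2 sees the environment, including its infinite past. A target is almost surely approachable if and only if every stationary play of player 2 has a stationary reply whose ergodic average lies in the target. The corresponding games with incomplete information have a uniform value. We also treat the case where both players see only the actions and the payoffs are square integrable random vectors in $\mathbb R^d$. There we characterize the approachable closed convex sets for systems without singular continuous spectrum, and for a generic system.

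# 1 Introduction

Blackwell (1956) showed that, in a repeated finite game, a closed convex set is approachable exactly when every mixed action of the opponent has a reply whose expected payoff lies in the set. Against a known i.i.d. opponent such a reply succeeds by the law of large numbers. The content of the theorem is that no other opponent has to be examined.

Lehrer (2002) let the payoffs be random variables and gave sufficient conditions for almost sure approachability. He viewed his results as laws of large numbers in which a set replaces the limit point. In his Section 7.4 he asked for the corresponding extension of the ergodic theorem, and for the game that goes with it. We answer this question for convex targets and finite action sets.

In our game the payoff at stage $n$ is $g(T^n\omega,i_n,j_n)$, where $T$ is invertible and measure preserving and $g$ is integrable. Player 2 knows the present and the entire past of the environment, and possibly its future. Player 1 receives a signal determined by the environment and by the action of player 2.

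The main result, Theorem 2, states that only *stationary* opponents have to be examined, and that they may be examined one at a time. Against such an opponent a stationary reply produces a stationary sequence of payoffs, whose average converges by the ergodic theorem. If the limit can always be placed in the target, then a single strategy approaches the target almost surely against every opponent. If not, one stationary opponent keeps the expected distance above a positive constant at all stages. No ergodicity, mixing or Markov property is assumed.

In Lehrer's framework neither player sees $\omega$. Section 5 treats this case, with observed actions and square integrable payoffs in $\mathbb R^d$. If $T$ has no singular continuous spectrum, the criterion is the one above, applied to the projection of the payoff on the eigenfunctions. For a generic $T$ it is the one above, applied to the payoff itself. Thus, generically, an opponent who sees nothing of the environment prevents the approach of the same sets as one who knows its whole future. This equivalence holds under a growth condition on the number of distinguishable orbits, and we show that the condition cannot be relaxed.

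Earlier approachability theorems for random environments assume independence or a Markov structure. Shimkin and Shwartz (1993), Milman (2006) and Kalathil et al. (2017) study observed, controlled Markov states. Chzhen et al. (2021) treat i.i.d. contexts that may be hidden, building on the characterization of Perchet (2011) for partial monitoring. Perchet (2014) surveys the subject, including Lehrer's theory.

For scalar payoffs and one informed player, a uniform value is known to exist for a constant state (Aumann and Maschler (1995)), for finite Markov chains (Renault (2006), Neyman (2008)) and for ergodic Kronecker systems (Lehrer and Shaiderman (2023)). Renault and Venel (2017) describe the value by invariant measures when there are finitely many states. Our Corollary 1 covers every stationary environment, provided that the informed player knows its past. The Kronecker theorem does not make this assumption.

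Two of our tools are classical. Restarting an optimal strategy of a finite game is the usual device of the uninformed player, and averaging the shifts of a measure is the Krylov–Bogolyubov argument.

Section 2 presents the model. The ergodic arguments are collected in Section 3 and applied to games in Sections 4 and 5. Section 6 relates the main result to the theorems of Blackwell and Birkhoff.

# 2 Approachability in a Stationary Environment

Let $T$ be an invertible measure preserving transformation of a probability space $(\Omega,\mathcal F,\mu)$. Let $\mathcal F_0\subseteq\mathcal F$ be a $\sigma$-field such that $\mathcal F_n=T^{-n}\mathcal F_0$ increases with $n\in\mathbb Z$. The two main examples are $\mathcal F_0=\mathcal F$, and the $\sigma$-field generated by the past and present of a stationary process.

The players have finite action sets $I$ and $J$. Let $S$ be a finite set of signals and $V$ a separable Banach space. We are given functions
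$$g:\Omega\times I\times J\to V,\qquad s:\Omega\times J\to S,$$
both $\mathcal F_0$-measurable in $\omega$, with $\|g(\cdot,i,j)\|$ integrable. We extend $g$ bilinearly to mixed actions.

A point $\omega$ is drawn according to $\mu$. At stage $n=0,1,\dots$ the players simultaneously choose $i_n$ and $j_n$. The payoff, the signal and the average payoff are
$$Y_n=g(T^n\omega,i_n,j_n),\qquad s_n=s(T^n\omega,j_n),\qquad \bar Y_n=\frac1n\sum_{t=0}^{n-1}Y_t .$$
Denote by $h^n$ the actions taken before stage $n$. A strategy $\sigma$ of player 1 selects a point of $\Delta(I)$ as a function of his past actions and signals. A strategy $\tau$ of player 2 selects a point $\tau_n(\omega,h^n)\in\Delta(J)$ that is $\mathcal F_n$-measurable in $\omega$.

A *loss* is a function $\phi:\Omega\times V\to\mathbb R$ that is convex and 1-Lipschitz in $y\in V$, is $\mathcal F_0$-measurable and integrable in $\omega$, and satisfies $\phi(T\omega,y)=\phi(\omega,y)$. Given a loss, put
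$$G(\omega)=|\phi(\omega,0)|+\max_{i,j}\|g(\omega,i,j)\|.$$
Then $|\phi(\omega,\bar Y_n)|\le\frac1n\sum_{t<n}G(T^t\omega)$. Sums written as $\sum_{t<n}$ start at $0$.

**Definition 1** *A* target *is a family of nonempty closed convex sets $C(\omega)\subseteq V$ such that $\operatorname{dist}(y,C(\omega))$ is a loss. It is* approachable *if some strategy $\sigma$ makes $\operatorname{dist}(\bar Y_n,C(\omega))$ tend to zero almost surely, whatever $\tau$ is used.*

Any fixed nonempty closed convex set is a target. Dependence on $\omega$ is allowed because ergodic averages have random limits when $T$ is not ergodic.

Let $\theta$ act on $\Omega\times J^{\mathbb Z}$ by $T$ on the first factor and by the left shift on the second. The signals $s_t$ are defined on this space for all $t\in\mathbb Z$. Write $A_nF=\frac1n\sum_{t<n}F\circ\theta^t$.

**Definition 2** *A probability $P$ on $\Omega\times J^{\mathbb Z}$ with first marginal $\mu$ is* non-anticipating *if, for every $t$ and every cylinder $D\subseteq J^{\mathbb Z}$ determined by coordinates up to $t$, the function $P(D\mid\omega)$ has an $\mathcal F_t$-measurable version. A* stationary play *is a non-anticipating, $\theta$-invariant probability.*

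The non-anticipating probabilities form a convex set that $\theta$ preserves. Player 2 *follows* $P$ when he draws $j_n$ from $P(j_n\in\cdot\mid\omega,j_0,\dots,j_{n-1})$. This is a strategy that ignores player 1. Conversely, any strategy that ignores player 1 defines a non-anticipating probability, once a fixed action is assigned to negative times. When $\mathcal F_0=\mathcal F$, the stationary plays are all the joinings of the environment with $J$-valued stationary processes.

A *reply* is a measurable function $p(s_{-1},s_{-2},\dots)$ with values in $\Delta(I)$. It has *finite memory* if it depends on finitely many signals. Put
$$g^p=g\big(\omega,\,p(s_{-1},s_{-2},\dots),\,j_0\big).$$
For a stationary play $\rho$, the ergodic theorem for Bochner integrable functions gives a limit
$$\gamma(\rho,p)=\lim_n A_ng^p=E_\rho(g^p\mid\mathcal I),$$
both $\rho$-almost surely and in mean. Here $\mathcal I$ is the invariant $\sigma$-field. The ergodic theorems we use can be found in Krengel (1985).

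**Definition 3** *The pair $(g,C)$ satisfies* condition (B) *if for every stationary play $\rho$ there is a reply $p$ such that $\gamma(\rho,p)\in C(\omega)$, $\rho$-almost surely.*

# 3 The Ergodic Principle of Approachability

## 3.1 Averaging over blocks

Fix positive integers $n_1,n_2,\dots$ and divide the stages into consecutive epochs. Epoch $m$ begins at $t_m$, with $t_1=0$. It consists of a positive number of blocks of length $n_m$, enough of them that $t_{m+1}\ge2^{m+1}n_{m+1}$.

Number all blocks consecutively. Block $b\ge0$ is $[a_b,a_{b+1})$, has length $\ell_b$, and belongs to epoch $m(b)$. For $m\ge2$,
$$\sum_{r\ge1}\Big(\frac{n_m}{t_m+rn_m}\Big)^2\le\frac{n_m}{t_m}\le2^{-m}.$$
Hence
$$\sum_b\Big(\frac{\ell_b}{a_{b+1}}\Big)^2<\infty,\qquad \frac{a_{b+1}}{a_b}\to1. \tag{3.1}$$

**Proposition 1** *Let $W_m\ge0$ satisfy $\int W_m\,d\mu\le4^{-m}$. Then, for almost every $\omega$,*
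$$\frac1{a_B}\sum_{b<B}\ell_b\,W_{m(b)}(T^{a_b}\omega)\to0\quad\text{as }B\to\infty. \tag{3.2}$$
*Suppose further that a probability space carries $\omega$ with law $\mu$, a filtration $\{\mathcal H_b\}$, and variables $X_b$ such that*

*(a) $X_b$ is $\mathcal H_{b+1}$-measurable and $0\le\ell_bX_b\le\sum_{a_b\le t<a_{b+1}}G(T^t\omega)$, with $G$ integrable; and*

*(b) $E(X_b\mid\mathcal H_b)\le W_{m(b)}(T^{a_b}\omega)$.*

*Then $\frac1{a_B}\sum_{b<B}\ell_bX_b\to0$ almost surely.*

**Proof.** The maximal ergodic inequality for $T^{n_m}$ gives
$$\mu\Big(\sup_{R\ge1}\frac1R\sum_{r<R}W_m(T^{t_m+rn_m}\omega)>2^{-m}\Big)\le2^{-m}.$$
By the Borel–Cantelli lemma, almost every $\omega$ belongs to only finitely many of these events. For such $\omega$ and large $m$, any initial run of blocks of epoch $m$ contributes at most $2^{-m}$ times its length to the sum in (3.2). This proves (3.2).

Fix $K>0$ and let $X_b'=\min(X_b,K)$. By (3.1), the martingale with increments
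$$\frac{\ell_b}{a_{b+1}}\big(X_b'-E(X_b'\mid\mathcal H_b)\big)$$
is bounded in $L_2$ and therefore converges almost surely. Kronecker's lemma, (b) and (3.2) yield $\frac1{a_B}\sum_{b<B}\ell_bX_b'\to0$. By (a) and the ergodic theorem,
$$\limsup_B\frac1{a_B}\sum_{b<B}\ell_b(X_b-K)_+\le E_\mu\big((G-K)_+\mid\mathcal I\big).$$
The right side decreases to zero almost surely as $K\to\infty$. ■

## 3.2 Passing to a stationary play

**Proposition 2** *Let $P_1,P_2,\dots$ be non-anticipating. There is a stationary play $\rho$ such that, for every loss $\phi$ and every reply $p$ with finite memory,*
$$\liminf_n E_{P_n}\phi(\omega,A_ng^p)\le E_\rho\,\phi(\omega,\gamma(\rho,p)).$$

**Proof.** Let $\rho_n=\frac1n\sum_{t<n}\theta^t_*P_n$. There are countably many cylinders $D\subseteq J^{\mathbb Z}$, so along a subsequence all the functions $\rho_n(D\mid\omega)$ converge weakly in $L_2(\mu)$. For almost every $\omega$ the limits are nonnegative and consistent, and have total mass one. By Kolmogorov's extension theorem they define a probability $\rho$ with first marginal $\mu$. It is non-anticipating, since each $L_2(\mathcal F_t)$ is weakly closed.

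The conditional probabilities are bounded by 1, so their weak convergence extends to integrable test functions. Thus, along the subsequence,
$$E_{\rho_n}F\to E_\rho F \tag{3.3}$$
whenever $F$ depends on $\omega$ and finitely many actions and is dominated by an integrable function of $\omega$. For bounded $F$ we have $|E_{\rho_n}(F\circ\theta-F)|\le2\|F\|_\infty/n$. Hence $\rho$ is invariant.

Fix $m$. Since $\|g^p\circ\theta^t\|\le G(T^t\omega)$,
$$E_{P_n}\|A_ng^p-A_nA_mg^p\|\le\frac{2m}n\int G\,d\mu.$$
Convexity and invariance of $\phi$ give $\phi(\omega,A_nA_mg^p)\le A_nF$, where $F=\phi(\omega,A_mg^p)$. Therefore
$$E_{P_n}\phi(\omega,A_ng^p)\le E_{\rho_n}F+\frac{2m}n\int G\,d\mu.$$
As $p$ has finite memory, (3.3) applies to $F$. The lower limit in the statement is consequently at most $E_\rho\phi(\omega,A_mg^p)$. Let $m\to\infty$ and use the convergence in mean of $A_mg^p$. ■

# 4 Games with Stationary Payoffs

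## 4.1 Simple strategies

Call a strategy of player 1 *simple* if its mixed action $\sigma_t(s_0,\dots,s_{t-1})$ does not depend on his own past actions. For such a strategy put
$$Z_t=g\big(T^t\omega,\sigma_t(s_0,\dots,s_{t-1}),j_t\big),\qquad \bar Z_n=\frac1n\sum_{t<n}Z_t.$$

**Lemma 1** *There is a set of full $\mu$-measure, independent of the strategies, such that for every $\omega$ in it, every simple $\sigma$ and every $\tau$, we have $\bar Y_n-\bar Z_n\to0$ with probability one given $\omega$. Moreover, $E\|\bar Y_n-\bar Z_n\|\to0$ uniformly over these strategies.*

**Proof.** Choose functions $g_m$ with finitely many values such that $e_m=\max_{i,j}\|g-g_m\|$ has integral at most $2^{-m}$. With $g_m$ in place of $g$, the variables $Y_t-Z_t$ are, given $\omega$, uniformly bounded martingale differences in a finite dimensional space. Their averages tend to zero almost surely, and uniformly in mean.

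Returning to $g$ changes $\bar Y_n-\bar Z_n$ by at most $\frac2n\sum_{t<n}e_m(T^t\omega)$. This bound has integral at most $2^{1-m}$. It converges almost everywhere to $2E_\mu(e_m\mid\mathcal I)$, which tends to zero almost everywhere as $m\to\infty$. ■

Fix a loss $\phi$ and a simple strategy $\sigma$ for $n$ stages. Then $\phi(\omega,\bar Z_n)$ is a function $U_n(\omega,j_0,\dots,j_{n-1})$. For $t=n-1,\dots,0$ define
$$U_t(\cdot,j_0,\dots,j_{t-1})=\max_{j\in J}E_\mu\big(U_{t+1}(\cdot,j_0,\dots,j_{t-1},j)\mid\mathcal F_t\big),$$
and put $W^{\sigma,n}=U_0$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $h^t$.

**Lemma 2** *Suppose that player 1 starts $\sigma$ afresh at stage $a$. Then, for every $\tau$,*
$$E\Big(\phi\Big(\omega,\frac1n\sum_{a\le t<a+n}Z_t\Big)\,\Big|\,\mathcal G_a\Big)\le W^{\sigma,n}(T^a\omega).$$
*For $a=0$, equality is attained by a strategy that ignores player 1.*

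**Proof.** The conditional law of $h^{t+1}$ given $\omega$ is $\mathcal F_t$-measurable. Hence $h^{t+1}$ and $\omega$ are conditionally independent given $\mathcal F_t$. Also, $E_\mu(f\circ T^a\mid\mathcal F_{a+t})=E_\mu(f\mid\mathcal F_t)\circ T^a$ for integrable $f$. It follows that
$$U_t(T^a\omega,j_a,\dots,j_{a+t-1}),\qquad t=0,\dots,n,$$
is a supermartingale with respect to $\{\mathcal G_{a+t}\}$. By invariance of $\phi$, its last term is the loss in the statement. It is a martingale if player 2 always takes a maximizing action in the definition of $U_t$. ■

Define
$$v_n=\min_\sigma\int W^{\sigma,n}\,d\mu=\min_\sigma\,\sup_P\,E_P\,\phi(\omega,\bar Z_n), \tag{4.1}$$
where $\sigma$ ranges over the simple $n$-stage strategies and $P$ over the non-anticipating probabilities. These strategies form a finite product of simplices. The expectation in (4.1) is affine in $P$, and is convex and Lipschitz in $\sigma$, uniformly in $P$. In particular the minimum is attained.

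## 4.2 A formula for the value

**Theorem 1** *For every loss $\phi$, the numbers $v_n$ converge to*
$$v=\max_\rho\,\min_p\,E_\rho\,\phi(\omega,\gamma(\rho,p)), \tag{4.2}$$
*where $\rho$ ranges over stationary plays and $p$ over replies. Both extrema are attained. Furthermore,*

*(a) player 1 has a strategy with $\limsup_n\sup_\tau E\,\phi(\omega,\bar Y_n)\le v$; and*

*(b) if player 2 follows a maximizing $\rho$, then $E\,\phi(\omega,\bar Y_n)\ge v$ for every strategy of player 1 and every $n$.*

**Proof.** *Step 1: the limit exists.* Concatenate optimal strategies for $m$ and $n$ stages. Convexity and Lemma 2 give
$$(m+n)v_{m+n}\le mv_m+nv_n.$$
Since $|v_n|\le\int G\,d\mu$, the sequence has a finite limit, which we call $v$.

Let player 1 use optimal strategies for $1,2,3,\dots$ stages in succession. If $B$ of them have been completed by stage $n$, then
$$nE\,\phi(\omega,\bar Z_n)\le\sum_{m=1}^Bmv_m+(B+1)\int G\,d\mu.$$
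Together with Lemma 1 this proves (a).

*Step 2: what a stationary play guarantees.* Fix $\rho$ and write $\Phi_\rho(p)=E_\rho\phi(\omega,\gamma(\rho,p))$. Let $\nu$ be the law of $(s_{-1},s_{-2},\dots)$. The replies form a weakly compact convex subset of $L_2(\nu;\mathbb R^I)$. On this set $\Phi_\rho$ is convex, and it is norm continuous by dominated convergence. It therefore attains its minimum.

Let player 2 follow $\rho$ and let player 1 use any strategy. Player 2 ignores the actions of player 1. So, given $\omega$ and all actions of player 2, the law of $i_t$ is a function $\sigma_t(s_0,\dots,s_{t-1})$. This defines a simple strategy, and its $\bar Z_n$ is the corresponding conditional expectation of $\bar Y_n$. Consider the reply
$$p=\frac1n\sum_{t<n}\sigma_t(s_{-t},\dots,s_{-1}).$$
We have $g^p=\frac1n\sum_{t<n}Z_t\circ\theta^{-t}$, and thus
$$\gamma(\rho,p)=E_\rho(\bar Z_n\mid\mathcal I)=\lim_kA_k\bar Z_n.$$
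By convexity and invariance of $\phi$,
$$\min\Phi_\rho\le\Phi_\rho(p)\le E_\rho\,\phi(\omega,\bar Z_n)\le E\,\phi(\omega,\bar Y_n). \tag{4.3}$$
Taking the strategy to be optimal in (4.1) gives $\min\Phi_\rho\le v_n$ for all $n$. Hence $\min\Phi_\rho\le v$.

*Step 3: an optimal stationary play.* We use the minimax theorem of Fan (1953). It allows the exchange of a minimum over a compact convex set and a supremum over a convex set, for a function that is convex and continuous in the first variable and affine in the second. Applied to (4.1), it gives a non-anticipating $P_n$ such that
$$E_{P_n}\phi(\omega,\bar Z_n)\ge v_n-\frac1n\quad\text{for every simple }\sigma. \tag{4.4}$$
Let $\rho$ be the stationary play that Proposition 2 associates with $\{P_n\}$.

Suppose that $p$ depends on the last $r$ signals. Use $\sigma_t=p(s_{t-1},\dots,s_{t-r})$ for $t\ge r$, and a fixed action before. Then
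$$E_{P_n}\|\bar Z_n-A_ng^p\|\le\frac{2r}n\int G\,d\mu.$$
Proposition 2 and (4.4) give $\Phi_\rho(p)\ge v$. An arbitrary reply $p$ is the $L_2(\nu)$ limit of the replies $E_\nu(p\mid s_{-1},\dots,s_{-r})$, so the inequality holds for it too. This proves (4.2), and (b) follows from (4.3). ■

## 4.3 The characterization of approachable targets

**Theorem 2** *A target $C$ is approachable if and only if $(g,C)$ satisfies condition (B). More precisely:*

*(a) If (B) holds, a simple strategy approaches $C$. When $\mathcal F_0=\mathcal F$, there is also a set $\Omega_0$ of full measure such that convergence has probability one for every $\omega\in\Omega_0$ and every $\tau$.*

*(b) If (B) fails, there are a stationary play and a number $v>0$ such that, when player 2 follows this play, $E\operatorname{dist}(\bar Y_n,C(\omega))\ge v$ for every strategy of player 1 and every $n$.*

**Proof.** Apply Theorem 1 to $\phi(\omega,y)=\operatorname{dist}(y,C(\omega))$. Since the minimum in (4.2) is attained, (B) is equivalent to $v=0$.

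If $v>0$, Theorem 1(b) gives (b). The distances $\phi(\omega,\bar Y_n)$ are dominated by ergodic averages of $G$ and are therefore uniformly integrable. So they cannot tend to zero almost surely, and $C$ is not approachable.

Suppose that $v=0$. Choose $n_m$ and a simple $n_m$-stage strategy $\sigma^m$ such that $W_m=W^{\sigma^m,n_m}$ has integral at most $4^{-m}$. Form the blocks of Section 3.1. Player 1 starts $\sigma^{m(b)}$ afresh at the beginning of each block $b$. Put
$$X_b=\phi\Big(\omega,\frac1{\ell_b}\sum_{a_b\le t<a_{b+1}}Z_t\Big),\qquad\mathcal H_b=\mathcal G_{a_b}.$$
By Lemma 2, the hypotheses of Proposition 1 hold for every $\tau$. For $a_B\le n<a_{B+1}$, convexity gives
$$\phi(\omega,\bar Z_n)\le\frac1{a_B}\sum_{b<B}\ell_bX_b+\frac1{a_B}\sum_{a_B\le t<a_{B+1}}G(T^t\omega). \tag{4.5}$$
The first term tends to zero by Proposition 1. The second does so by (3.1) and the ergodic theorem. Lemma 1 now shows that $C$ is approached.

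If $\mathcal F_0=\mathcal F$, we may take $W^{\sigma,n}$ to be the pointwise maximum of $U_n$ over all action sequences. Then $X_b\le W_{m(b)}(T^{a_b}\omega)$ along every play. By (3.2), both terms of (4.5) tend to zero outside a null set of points $\omega$ that does not depend on the play. With Lemma 1 this gives $\Omega_0$. ■

**Remark.** Under (B), the reply can be chosen to depend on $\rho$ only through the law $\nu$ of the signals. Indeed, the successful replies to $\rho$ form a weakly compact subset of $L_2(\nu;\mathbb R^I)$. A reply that succeeds against the average of finitely many stationary plays succeeds against each of them. These compact sets therefore have a common point.

## 4.4 Games with incomplete information

Let $V=\mathbb R$, and let $g$ be paid by player 1 to the informed player 2. Taking $\phi(\omega,y)=y$ in Theorem 1 gives the following.

**Corollary 1** *In every environment of Section 2, the scalar game has the uniform value*
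$$v=\max_\rho E_\rho\Big[\min_{i\in I}E_\rho\big(g(\omega,i,j_0)\mid s_{-1},s_{-2},\dots\big)\Big].$$
*Both players have optimal strategies, and that of the informed player follows a stationary play.*

With zero entropy the formula reduces to values of matrix games. For the identity map on a finite set, the next statement is the concavification formula of Aumann and Maschler.

**Corollary 2** *Suppose that $T$ has zero entropy, $\mathcal F_0=\mathcal F$ and $s(\omega,j)=j$. Then*
$$v=\max E\big[\operatorname{val}E(g\mid z)\big].$$
*Here $\operatorname{val}$ is the value of a matrix game, and the maximum is over joinings of the environment with finite-valued stationary processes $z=(z_t)_{t\in\mathbb Z}$.*

**Proof.** Given such a joining, draw the actions $j_t$ independently given $(\omega,z)$, applying a fixed Borel choice of optimal mixed action to the matrix $E(g\circ T^t\mid z)$. This is a stationary play. It guarantees $E[\operatorname{val}E(g\mid z)]$ even if player 1 is told $z$.

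Conversely, take an optimal $\rho$ and let $z=(j_t)$. Let $\xi$ be the process of a finite partition of $\Omega$, and let $h$ denote entropy rate. Pinsker's formula (see Glasner (2003)) states that
$$h(z,\xi)=h(\xi)+H(j_0\mid j_{<0},\xi).$$
Since $h(\xi)=0$ and $h(z,\xi)\ge H(j_0\mid j_{<0})$, the action $j_0$ is independent of $\xi$ given $j_{<0}$. The partition was arbitrary, so $j_0$ is independent of $\omega$ given $j_{<0}$. By stationarity the same holds at every time, and hence $E(g\mid j_{<0})=E(g\mid z)$.

The inner minimum in Corollary 1 is thus the payoff of a best response to a mixed action in the matrix $E(g\mid z)$. It is at most the value of that matrix. ■

# 5 An Opponent Who Does Not See the Environment

Throughout this section $V=\mathbb R^d$, the payoffs are square integrable, $s(\omega,j)=j$, and $C$ is a fixed nonempty closed convex set. Condition (B) is understood with $\mathcal F_0=\mathcal F$.

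Call $\tau$ *blind* if it does not depend on $\omega$. We say that $C$ is *approachable against blind play* if Definition 1 holds for all blind $\tau$. The actions are then independent of $\omega$. By Fubini's theorem this is Lehrer's notion of approachability, with all coordinates active, for the set $\{f\in L_2:f\in C\text{ a.s.}\}$. The exceptional set of points $\omega$ may now depend on the play.

## 5.1 Slow payoffs

Put
$$d_n(\omega,\omega')=\frac1n\sum_{t<n}\max_{i,j}\|g(T^t\omega,i,j)-g(T^t\omega',i,j)\|.$$
Let $M_n(g,\varepsilon)$ be the least number of measurable sets of $d_n$-diameter at most $\varepsilon$ whose union has measure greater than $1-\varepsilon$. This number is finite. It is a version of the measure-theoretic complexity of Ferenczi (1997).

**Definition 4** *The payoff $g$ is* slow *if $\sum_k1/M_{2^k}(g,\varepsilon)=\infty$ for every $\varepsilon\in(0,1)$.*

For example, $g$ is slow if $M_n(g,\varepsilon)=O(\log n)$ for each $\varepsilon$.

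**Theorem 3** *Suppose that $g=g'+g''$, with both terms square integrable, where*

*(a) $g'$ is slow; and*

*(b) every coordinate of every $g''(\cdot,i,j)$ has an absolutely continuous spectral measure.*

*Then $C$ is approachable against blind play if and only if $(g',C)$ satisfies condition (B).*

The first step below is essentially due to Conze (1973). The later steps let a fixed sequence of actions correlate with different orbits at different times. Correlation of this kind is studied by Conze et al. (2017).

**Proof.** *Step 1: removing $g''$.* Let $f\in L_2$ have an absolutely continuous spectral measure and let $|c_t|\le1$. We claim that $\frac1n\sum_{t<n}c_tf\circ T^t\to0$ almost everywhere.

If the spectral density is bounded, the squared $L_2$ norm of this average is $O(1/n)$. This gives almost everywhere convergence along $n=k^2$. The terms between consecutive squares are negligible by the ergodic theorem for $|f|$. In general, $f$ is an $L_2$ limit of functions $f_m$ with bounded spectral densities. The upper limit of the absolute value of the average is then at most $E_\mu(|f-f_m|\mid\mathcal I)$ for every $m$, and so is zero.

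For a given play, apply the claim with $c_t$ the indicator of $(i_t,j_t)=(i,j)$. The contribution of $g''$ to $\bar Y_n$ tends to zero almost everywhere, so we may assume $g=g'$. Sufficiency of (B) now follows from Theorem 2.

*Step 2: a blind strategy.* Suppose that (B) fails. Let $\rho$ and $v>0$ be given by Theorem 2(b). Choose an integer $L\ge1$ and a number $K\ge v$ such that
$$2^{1-L}\int G\,d\mu\le\frac v4,\qquad\int(G-K)_+\,d\mu\le\frac v8.$$
Set $\varepsilon=\min\{v/4,\ v/(32K)\}$. Since $g$ is slow, there is $k_0\in\{0,\dots,L-1\}$ such that
$$\sum_k\frac1{m_k}=\infty,\qquad\text{where } n_k=2^{k_0+kL},\quad m_k=M_{n_k}(g,\varepsilon).$$
Player 2 plays a fixed action before stage $n_0$. For each $k\ge1$ he draws an independent pair $(\omega_k,(j_t^k)_t)$ from $\rho$, and plays $j_t^k$ at the stages $n_{k-1}\le t<n_k$. This strategy is blind.

Fix any strategy of player 1. For every $\omega\in\Omega$, evaluate the realized actions at $\omega$ and put
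$$D_k(\omega)=\operatorname{dist}\Big(\frac1{n_k}\sum_{t<n_k}g(T^t\omega,i_t,j_t),\,C\Big).$$
Condition on the history $h=h^{n_{k-1}}$. By stationarity and Theorem 2(b), the average over $[n_{k-1},n_k)$, evaluated at $\omega_k$, has expected distance at least $v$ from $C$. Including the earlier stages changes this by at most $2^{1-L}\int G\,d\mu$. Therefore
$$\frac{3v}4\le E(D_k(\omega_k)\mid h)\le\frac v2+K\Pr\Big(D_k(\omega_k)\ge\frac v2\,\Big|\,h\Big)+\frac v8.$$
The second inequality uses $D_k\le K+\frac1{n_k}\sum_{t<n_k}(G-K)_+\circ T^t$. It follows that
$$\Pr\big(D_k(\omega_k)\ge v/2\mid h\big)\ge4\varepsilon. \tag{5.1}$$

*Step 3: the failures spread.* Fix $r\ge1$. Put $\Lambda_{r-1}=\emptyset$ and
$$\Lambda_k=\bigcup_{l=r}^k\{\omega:D_l(\omega)\ge v/4\}\qquad(k\ge r).$$
The set $\Lambda_{k-1}$ is determined by $h$. Fix $m_k$ sets as in the definition of $M_{n_k}(g,\varepsilon)$. Call such a set $Q$ *fresh* if $\mu(Q\setminus\Lambda_{k-1})\ge\varepsilon/m_k$. The points lying in no fresh set have measure at most $2\varepsilon+\mu(\Lambda_{k-1})$.

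Suppose that $\mu(\Lambda_{k-1})\le\varepsilon$. Given $h$, the point $\omega_k$ has law $\mu$. So by (5.1), with conditional probability at least $\varepsilon$, it lies in a fresh set $Q$ and satisfies $D_k(\omega_k)\ge v/2$. Since $Q$ has diameter at most $v/4$, we then have $Q\subseteq\Lambda_k$. Consequently,
$$E\big[\mu(\Lambda_k)-\mu(\Lambda_{k-1})\big]\ge\frac{\varepsilon^2}{m_k}\Pr\big(\mu(\Lambda_{k-1})\le\varepsilon\big).$$
Write $\Lambda_\infty=\bigcup_k\Lambda_k$ and sum over $k$:
$$1\ge\varepsilon^2\,\Pr\big(\mu(\Lambda_\infty)\le\varepsilon\big)\sum_{k\ge r}\frac1{m_k}.$$
The series diverges, so $\mu(\Lambda_\infty)>\varepsilon$ almost surely.

This holds for every $r$. Hence, for almost every play, the points $\omega$ with $D_k(\omega)\ge v/4$ infinitely often have measure at least $\varepsilon$. Thus $C$ is not approachable against blind play. ■

## 5.2 Two classes of systems

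**Corollary 3** *(a) Suppose that $T$ has no singular continuous spectrum. Let $g'$ be the coordinatewise projection of $g$ on the closed span of the eigenfunctions. Then $C$ is approachable against blind play if and only if $(g',C)$ satisfies (B).*

*(b) In the group of invertible measure preserving transformations of $[0,1]$, with the weak topology, there is a residual set of $T$ with the following property. For all $g$ and $C$ as in this section, $C$ is approachable against blind play if and only if $(g,C)$ satisfies (B).*

**Proof.** We first show that an $L_1$ limit of slow payoffs is slow. Suppose that $e=\max_{i,j}\|g-\tilde g\|$ has integral at most $\varepsilon^2/16$. The set where $\frac1n\sum_{t<n}e\circ T^t>\varepsilon/4$ has measure at most $\varepsilon/4$. Removing it from a cover for $\tilde g$ gives $M_n(g,\varepsilon)\le M_n(\tilde g,\varepsilon/2)$, as required.

(a) For an eigenfunction $f$, the distance $|f(T^t\omega)-f(T^t\omega')|$ does not depend on $t$. A payoff whose coordinates are finite sums of eigenfunctions therefore has $M_n$ bounded in $n$. So $g'$ is slow, and Theorem 3 applies.

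(b) Fix a payoff $g$ with finitely many values, a rational $\varepsilon\in(0,1)$ and an integer $K$. The inequality $M_n(g,\varepsilon)\le M$ says that some $M$ sets of words of length $n$, each of diameter at most $\varepsilon$, carry more than $1-\varepsilon$ of the law of $(g\circ T^t)_{t<n}$. This law is continuous in $T$. Hence
$$\Big\{T:\sum_k1/M_{2^k}(g,\varepsilon)>K\Big\}$$
is open. It contains every $T$ of finite order, since $M_n$ is bounded for such $T$. These transformations are dense (Halmos (1956)).

Intersect over $K$, $\varepsilon$, and a countable dense family of payoffs for each $|I|$, $|J|$ and $d$. On the resulting residual set every payoff is slow. Apply Theorem 3 with $g''=0$. ■

## 5.3 The growth condition is sharp

**Proposition 3** *Let $N_1\le N_2\le\cdots$ be positive integers with $\sum_k1/N_k<\infty$. There are a (non-ergodic) system and a bounded payoff $g$ with values in $\mathbb R^2$ such that*

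*(a) $M_{2^k}(g,\varepsilon)=O(N_k)$ for every $\varepsilon$; and*

*(b) $\{0\}$ is approachable against blind play, but $(g,\{0\})$ violates (B).*

**Proof.** Put $u_0=0$ and $u_k=\min\{u_{k-1}+1,\lfloor\log_2N_k\rfloor\}$. The increments of $u_k$ are 0 or 1, and
$$2^{-u_k}\le\tfrac12\,2^{-u_{k-1}}+2/N_k.$$
Hence $\sum_k2^{-u_k}<\infty$.

Let $\alpha\in[0,1)$ have independent binary digits, the $k$-th being a fair coin if $u_k>u_{k-1}$ and zero otherwise. Its law is carried by $2^{u_k}$ dyadic intervals of length $2^{-k}$, each of mass $2^{-u_k}$. Let $x$ be uniform on $[0,1)$ and independent of $\alpha$, and set $T(\alpha,x)=(\alpha,x+\alpha\bmod1)$. Player 1 has one action, $J=\{-1,1\}$, and
$$g=j\,\mathrm e(x),\qquad\text{where }\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)\in\mathbb C=\mathbb R^2.$$

A dyadic rectangle with sides $2^{-k-r}$ in $\alpha$ and $2^{-r}$ in $x$ has $d_{2^k}$-diameter at most $4\pi2^{-r}$. At most $4^rN_k$ such rectangles carry $\mu$. This proves (a).

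For the stationary play $j_t=\operatorname{sign}\cos2\pi(x+t\alpha)$, the real part of $\gamma$ has mean $2/\pi$. So (B) fails.

Finally, fix any sequence of signs $j_t$ and put $R(\alpha)=\sum_{t<n}j_t\,\mathrm e(t\alpha)$, where $2^k\le n<2^{k+1}$. On a dyadic interval $Q$ of length $2^{-k}$,
$$\sup_Q|R|^2\le2^k\int_Q|R|^2+2\int_Q|RR'|,$$
the integrals being with respect to Lebesgue measure. We have $\int_0^1|R|^2=n$ and $\int_0^1|R'|^2\le4\pi^2n^3$. Since $|\bar Y_n|=|R(\alpha)|/n$, summing over $Q$ gives
$$\|\bar Y_n\|_{L_2(\mu)}^2\le(1+4\pi)\,2^{-u_k}.$$
Thus $\sum_n\|\bar Y_n\|^2_{L_2(\mu)}/n<\infty$. For averages of a bounded sequence, this implies $\bar Y_n\to0$ almost everywhere (Davenport et al. (1963); Lehrer (2002), Proposition 1). ■

# 6 Approachability and the Ergodic Theorem

Suppose that each player has one action. There is then one stationary play, and $\gamma=E_\mu(g\mid\mathcal I)$. For the target $C(\omega)=\{\gamma(\omega)\}$, Theorem 2 is the pointwise ergodic theorem. This is not a new proof of that theorem, which we have used throughout.

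Suppose instead that $g$ and $C$ do not depend on $\omega$ and that the signal is the action of player 2. Then (B) is equivalent to Blackwell's condition: for every $q\in\Delta(J)$ there is $p^*(q)\in\Delta(I)$ with $g(p^*(q),q)\in C$. To see this, first let the actions be i.i.d. with law $q$, independently of $\omega$. A successful reply $p$ gives $g(Ep,q)=E\gamma\in C$.

For the converse, take $p^*$ Borel and reply with $p^*(q_0)$, where $q_t$ is the conditional law of $j_t$ given the earlier actions. The variables $g^p\circ\theta^t$ differ from the points $g(p^*(q_t),q_t)\in C$ by bounded martingale differences in a finite dimensional space. Hence $\gamma\in C$.

Between these two cases, approachability is not determined by the law of a single stage. Let $I=J=\{-1,1\}$, let the payoff be $(j_t-i_t)\xi_t$ for a stationary sequence of fair signs $\xi_t$, and let $C=\{0\}$. Player 1 observes the actions.

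- If the signs alternate, the reply with mean $E_\rho(j_0\mid j_{<0})$ succeeds against every $\rho$, by the strong law for martingale differences. So $C$ is approachable.
- If the signs are independent, the play $j_t=\xi_t$ gives $E\gamma=1$ against every reply. So $C$ is not approachable. By Theorem 3 it is still approachable against blind play.

# 7 Final Remarks

## 7.1 Norm convergence and almost sure convergence

If $T$ is weakly mixing and $f\in L_2$ has mean zero, then for all $|c_t|\le1$,
$$\Big\|\frac1n\sum_{t<n}c_tf\circ T^t\Big\|_2^2\le\frac1{n^2}\sum_{t,u<n}|\langle f\circ T^t,f\circ T^u\rangle|\to0.$$
Against blind play, approachability in norm therefore depends only on the mean payoff $\int g\,d\mu$. A generic $T$ is weakly mixing (Halmos (1956)). Yet by Corollary 3(b), almost sure approachability for a generic $T$ requires all of condition (B). The distinction between the two modes of convergence, which Lehrer emphasized, thus changes which sets are approachable.

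## 7.2 The role of the past

An optimal stationary play may use the entire past of the environment. For a stationary Markov chain this is harmless, since player 2 can draw a fictitious past given the initial state. For other processes, Corollary 1 makes no claim about a player whose observations begin at stage 0.

## 7.3 The speed of convergence

No rate in Theorem 2 can hold for all environments, because the ergodic theorem has none (see Krengel (1985)).

## 7.4 Open questions

Theorem 3 leaves open the blind game for payoffs that do not split into a slow part and an absolutely continuous part. Condition (B) is still sufficient there, but Proposition 3 shows that it is not always necessary. It would also be of interest to treat nonconvex targets, and signals that depend on the action of player 1.
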